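# Distributed Model Predictive Consensus of Linear Agents: Exponential Convergence and the Plant-Independent Region of Proportional Weights, Exact up to Its Boundary

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper revisits the distributed model predictive control (DMPC) algorithm of Bian, Du, Hu, and Liu for input-constrained linear agents following an unforced leader. Their algorithm and standing hypotheses are kept: a leader-rooted spanning tree, a stabilizing terminal law that respects the input bounds, and positive definite neighbor weights. Their weight condition is replaced by a strictly weaker one, and consensus is shown to be exponential. For proportional weight matrices, finitely many linear programs then determine, up to a boundary, which weights give consensus for all plants. This holds for every such graph and every horizon of at least two steps. Outside the resulting region, a plant is constructed that has nonzero periodic errors arbitrarily close to consensus. For $N\ge2$ fully connected followers that all hear the leader, and horizon $N_p\ge3$, the critical ratio of self-deviation to neighbor-deviation penalty is exactly $(N_p-3)/(N_p-2)$, whereas the earlier condition requires $N-1$. Testing membership in the region is coNP-hard in general.

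*Index Terms*—Multi-agent systems, consensus, distributed model predictive control, weight design, exponential stability.

## I. Introduction

Vehicle platoons and underwater swarms must coordinate their motion with limited actuators and local communication. In a widely used form of DMPC, each agent broadcasts a planned trajectory once per step and then replans. It pays with a weight $G_i$ for deviating from its neighbors' plans, and with a weight $F_i$ for revising its own. A large $F_i$ makes stability easy to prove, but it discourages the agent from reacting to its neighbors.

Dunbar and Caveney [2] proved platoon stability by letting $F_i$ dominate the weights of the agents that listen to agent $i$. This argument was extended to unidirectional topologies in [3] and to switching topologies in [4]. Bian, Du, Hu, and Liu [1, Theorem 3] treated all graphs with a leader-rooted spanning tree and obtained asymptotic consensus under
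$$F_i\ge|\mathbb O_i|\sum_{j\in\mathbb O_i}G_j, \tag{1}$$
where $\mathbb O_i$ is the set of out-neighbors. Shaham and Padır [5] later proved an out-neighbor-sum condition for heterogeneous platoons with scalar weights and arbitrary norms. Recent schemes use different local problems, based on convex-hull constraints [6], artificial references [7], or optimized consensus equilibria [8]. The weight conditions in [1]–[5] are only sufficient, and we know of no earlier determination of the weights that a given network needs.

This paper makes three contributions, all for the unmodified algorithm of [1] and under its standing hypotheses.

1) Exponential consensus is proved for general weight matrices under a new condition (Theorem 1). Compared with [1], the hypothesis is strictly weaker and the conclusion is stronger. Agents that lie on no directed cycle need no self-deviation weight.

2) For proportional weights, the region that guarantees consensus for all plants is determined up to its boundary, separately for each graph and horizon (Theorem 2). Compared with [1]–[5], this includes a converse: no condition on the graph, the horizon, and the weight ratios alone can certify a point outside the region.

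3) The critical common ratio is bounded by graph invariants and computed exactly for fully pinned complete graphs (Theorem 3). The general membership problem is shown to be coNP-hard (Theorem 4).

Sections II and III describe the problem, the controller, and the new conditions. Section IV contains the proofs, Section V turns to vehicle networks, and Section VI concludes.

*Notations:* $\|x\|$ is the Euclidean norm, and $\|x\|_Q=\sqrt{x^TQx}$ for $Q\ge0$. The spectral radius is $\rho(\cdot)$, the Kronecker product is $\otimes$, and $\mathbf 1$ is the all-ones vector. The set of followers is $\mathbb F=\{1,\dots,N\}$.

## II. Problem Formulation

The model below is that of [1].

### A. Agent dynamics modeling

The followers $i\in\mathbb F$ and the leader $0$ obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\quad u_i(t)\in\mathbb U_i,\qquad x_0(t+1)=Ax_0(t).$$
Here $x_i\in\mathbb R^n$, and $\mathbb U_i\subset\mathbb R^m$ is a compact box with the origin in its interior.

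*Assumption 1:* The plant $(A,B)$ is a controllable pair.

### B. Communication topology modeling

The followers form a fixed directed graph $\mathcal G$ without self-loops. Its adjacency matrix $\mathcal A$ has $a_{ij}=1$ if $i$ hears $j$, and $a_{ij}=0$ otherwise. Let $\mathbb N_i$ and $\mathbb O_i$ be the in- and out-neighbor sets in $\mathcal G$. Put $\mathbb I_i=\mathbb N_i\cup\{0\}$ if $i$ is *pinned*, that is, hears the leader, and $\mathbb I_i=\mathbb N_i$ otherwise. Let $\mathcal D_{\mathcal B}=\mathrm{diag}\{|\mathbb I_i|\}$ and $\mathcal L_{\mathcal B}=\mathcal D_{\mathcal B}-\mathcal A$.

*Assumption 2:* Every follower can be reached from the leader along a directed path.

A set $\mathbb S\subseteq\mathbb F$ is called *cyclic* if $|\mathbb S|\ge2$ and it induces a strongly connected subgraph. A two-way link counts as a directed cycle.

### C. Control objective formulation

Let $e_i=x_i-x_0$. Asymptotic consensus means that $e_i(t)\to0$ for all $i\in\mathbb F$. We will prove the stronger estimate (7) below, which also covers the broadcast plans.

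## III. DMPC Controller Design

We recall the controller of [1] and then introduce the weight conditions.

### A. Open-loop optimization problem

Let $N_p\ge2$ be the horizon and put $L=N_p-1$. The superscripts $p$, $a$, and $*$ mark predicted, assumed (broadcast), and optimal trajectories. The leader broadcasts $x_0^a(k|t)=A^kx_0(t)$.

*Problem $\mathcal P_i(t)$:* Minimize
$$\sum_{k=0}^{L}\Big(\|u_i^p(k|t)\|_{R_i}+\|x_i^p(k|t)-x_i^a(k|t)\|_{F_i}+\sum_{j\in\mathbb I_i}\|x_i^p(k|t)-x_j^a(k|t)\|_{G_i}\Big) \tag{2}$$
subject to the dynamics and
$$x_i^p(0|t)=x_i(t),\qquad u_i^p(k|t)\in\mathbb U_i,\qquad x_i^p(N_p|t)=x_i^a(N_p|t). \tag{3}$$
Throughout, $R_i\ge0$, $F_i\ge0$, and $G_i>0$.

*Remark 1:* Although [1] writes $G_i\ge0$, the last step of its proof uses definiteness. Some such hypothesis is needed, because zero weights satisfy (1) and make every feasible plan optimal.

### B. Terminal update law and DMPC algorithm

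Write $e_i^a(k|t)=x_i^a(k|t)-x_0(t+k)$, and define $e_i^*$ likewise. Let $z_i(t)=e_i^a(N_p|t)$. Omitting the agent index means stacking over $\mathbb F$. The terminal input is
$$v_i(t)=\frac1{|\mathbb I_i|}K\sum_{j\in\mathbb I_i}\big(x_j^a(N_p|t)-x_i^a(N_p|t)\big). \tag{4}$$

Initially, agent $i$ generates its assumed trajectory from $x_i(0)$ with arbitrary inputs in $\mathbb U_i$. At time $t$ it solves $\mathcal P_i(t)$ and applies $u_i^*(0|t)$. Its next assumed input consists of the remaining optimal inputs followed by $v_i(t)$. Hence
$$e^a(k|t+1)=e^*(k+1|t)\quad(0\le k\le L),\qquad e^a(L|t+1)=z(t), \tag{5}$$
$$z(t+1)=\bar Az(t),\qquad \bar A=I_N\otimes A-\mathcal D_{\mathcal B}^{-1}\mathcal L_{\mathcal B}\otimes BK. \tag{6}$$

*Assumption 3:* The gain $K$ gives $\rho(\bar A)<1$.

By [1, Theorem 1], such a gain exists if $\rho(A)\le1$. It also exists if $B$ has rank one and $\rho(\mathcal D_{\mathcal B}^{-1}\mathcal A)$ times the product of the moduli of the unstable eigenvalues of $A$ is below one.

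Let $\mathbb E$ be the set of all $z(0)$ for which (4) and (6) give $v_i(t)\in\mathbb U_i$ for all $i$ and $t$. It contains the neighborhood of the origin used in [1, Theorem 2]. A *run* is an execution of the algorithm with $z(0)\in\mathbb E$ and any choice of minimizers. Define
$$Y_i(t)=\sum_{k=0}^{N_p}\|e_i^a(k|t)\|\ \ge\|e_i(t)\|,\qquad Y=\sum_{i\in\mathbb F}Y_i .$$
*Exponential consensus* means that there are $C>0$ and $0<\varrho<1$ such that every run satisfies
$$Y(t)\le C\varrho^tY(0),\qquad t\ge0. \tag{7}$$

### C. Weight design

The prediction for a fixed future instant is revised $L$ times before that instant arrives. We model these revisions by a *path* $\xi=(\xi(0),\dots,\xi(L))$, with $\xi(l)\in(\mathbb R^n)^N$ and $\xi(0)=0$. The leader's component is always zero. A path is *supported on* $\mathbb S$ if $\xi_i\equiv0$ for $i\notin\mathbb S$. For any $Q\ge0$, every path satisfies
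$$\sum_{l=1}^L\|\xi_i(l)\|_Q\le L\sum_{l=1}^L\|\xi_i(l)-\xi_i(l-1)\|_Q. \tag{8}$$

The *saving* of agent $i$ in one revision, and along a path, is
$$\begin{aligned}\gamma_i(y,y')&=\sum_{j\in\mathbb I_i}\big(\|y_i-y_j\|_{G_i}-\|y_i'-y_j\|_{G_i}\big)-\|y_i'-y_i\|_{F_i},\\ \Gamma_i(\xi)&=\sum_{l=1}^L\gamma_i(\xi(l-1),\xi(l)).\end{aligned} \tag{9}$$
The function $\gamma_i$ is globally Lipschitz and vanishes when $y_i'=y_i$.

*Condition W:* For each cyclic set $\mathbb S$, there are numbers $c_i\ge0$ and an agent $h\in\mathbb S$ such that all paths supported on $\mathbb S$ satisfy
$$\sum_{i\in\mathbb S}c_i\Gamma_i(\xi)\le-\sum_{l=1}^L\|\xi_h(l)\|. \tag{10}$$

The weights are *proportional* if
$$G_i=g_i^2G,\qquad F_i=f_i^2G_i,\qquad G>0,\ g_i>0,\ f_i\ge0, \tag{11}$$
as in both examples of [1]. We call $f=(f_1,\dots,f_N)$ the *ratio vector*. For scalar paths, let $\beta_i$ denote $\Gamma_i$ computed with $n=1$, $G_i=1$, and $F_i=f_i^2$. A scalar path is *binary* if all its entries are $0$ or $1$.

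*Definition 1:* The region $\mathbb W$ consists of the $f\in[0,\infty)^N$ with the following property. For each nonempty $\mathbb S\subseteq\mathbb F$, there are $c_i\ge0$ with $\sum_{i\in\mathbb S}c_i=1$ and
$$\sum_{i\in\mathbb S}c_i\beta_i(s)\le0\quad\text{for all binary paths }s\text{ supported on }\mathbb S. \tag{12}$$

These are finitely many linear feasibility problems, and they involve only $f$, the topology, and the horizon. The region is closed, by compactness of the simplex. Increasing any $f_i$ preserves membership.

## IV. Closed-Loop System Analysis

We begin with a one-step bound and use it to prove exponential consensus. The converse, the explicit thresholds, and the hardness result follow. The letter $C$ denotes constants that may depend on the problem data, but not on the run or the time.

### A. Recursive feasibility analysis

As observed in [1], the assumed input is feasible for $\mathcal P_i(t)$ at every step of a run. The feasible set is compact, so a minimizer exists. The set $\mathbb E$ is invariant under (6), so every tail of a run is a run. Assumption 3 gives
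$$\sum_{t\ge0}\big(\|z(t)\|+\|v(t)\|\big)\le CY(0). \tag{13}$$
Let $U_i(t)=\sum_{k=0}^L\|u_i^a(k|t)\|_{R_i}$.

*Lemma 1:* Under Assumptions 1–3, every run satisfies
$$U_i(t+1)+Y_i(t+1)\le C\Big(\|e_i(t)\|+\sum_{k=1}^L\|e_i^a(k|t)\|_{F_i}+\sum_{j\in\mathbb N_i}Y_j(t)+\|z(t)\|\Big). \tag{14}$$
In particular, $U_i(t+1)+Y(t+1)\le CY(t)$.

*Proof:* The terminal constraint is a fixed linear system for the input sequence, with right-hand side $w=z_i(t)-A^{N_p}e_i(t)$. It is solvable, and its least-norm solution has norm at most $C\|w\|$. If that solution violates the input bounds, then $\|w\|\ge1/C$, because $0$ is interior to $\mathbb U_i$. In that case the assumed input has norm at most $C\|w\|$, because $\mathbb U_i$ is bounded.

In both cases some feasible input has norm at most $C\|w\|$. Evaluating (2) there shows that the optimal cost $J_i^*$ is bounded by the right side of (14).

Now $U_i(t+1)\le J_i^*+\|v_i(t)\|_{R_i}$. Take any $j\in\mathbb I_i$ and put $Y_0=0$. Since $G_i>0$, we have $\sum_{k=1}^L\|e_i^*(k|t)\|\le CJ_i^*+Y_j(t)$. By (5), the only other terms of $Y_i(t+1)$ are $\|z_i(t)\|$ and $\|z_i(t+1)\|$. This proves (14). ∎

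### B. Closed-loop consensus analysis

*Theorem 1:* Under Assumptions 1–3 and Condition W, the algorithm achieves exponential consensus (7) for $z(0)\in\mathbb E$.

*Proof:* Call follower $i$ *settled* if there is $C$ such that $\sum_{t\ge0}Y_i(t)\le CY(0)$ for all runs. We show that all followers are settled.

*Step 1: Choice of a group.* Suppose that some are not. In the subgraph induced by the unsettled followers, take a strongly connected component $\mathbb S$ that receives no edge from the other components. Every follower outside $\mathbb S$ that is heard by a member of $\mathbb S$ is then settled.

There are $c_i\ge0$, $h\in\mathbb S$, and a function $\omega\ge0$ such that
$$\sum_{i\in\mathbb S}c_i\Gamma_i(\xi)\le-\omega(\xi_h) \tag{15}$$
for all paths supported on $\mathbb S$. If $\mathbb S$ is cyclic, this is (10), with $\omega(\xi_h)=\sum_{l=1}^L\|\xi_h(l)\|$. If $\mathbb S=\{h\}$, the neighbor terms in (9) telescope. By (8), inequality (15) then holds with $c_h=1$ and
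$$\omega(\xi_h)=\|\xi_h(L)\|_{G_h}+\frac1L\sum_{l=1}^L\|\xi_h(l)\|_{F_h}.$$

*Step 2: Summation along revisions.* The optimal cost is at most the cost of the assumed input, and the state terms with $k=0$ cancel in this comparison. Therefore
$$U_i(t+1)-U_i(t)\le\|v_i(t)\|_{R_i}+\sum_{k=1}^L\gamma_i\big(e^a(k|t),e^*(k|t)\big). \tag{16}$$
Let $\eta^r(l)=e^a(L-l\,|\,r+l)$, for $0\le l\le L$, be the successive predictions of $e(r+L)$. By (5), the $k$th summand in (16) equals $\gamma_i(\eta^r(l-1),\eta^r(l))$, where $l=L-k+1$ and $r=t-l+1$.

Multiply (16) by $c_i$, and sum over $i\in\mathbb S$ and $1\le t\le T$, where $T\ge L$. The terms with $r\le0$ involve only times up to $L$. By Lemma 1, these terms and $U_i(1)$ are at most $CY(0)$. Using (13) and $U_i(T+1)\ge0$, we obtain
$$0\le CY(0)+\sum_{r=1}^T\sum_{l=1}^{L_r}\sum_{i\in\mathbb S}c_i\gamma_i\big(\eta^r(l-1),\eta^r(l)\big),\qquad L_r=\min\{L,T-r+1\}. \tag{17}$$

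Turn $\eta^r$ into a path $\xi^r$ supported on $\mathbb S$ as follows. Replace $\eta^r(0)=z(r-1)$ and all components outside $\mathbb S$ by zero, and hold the result constant after step $L_r$. Constant steps have zero saving. By the Lipschitz property, the $r$th group in (17) is therefore at most
$$\sum_{i\in\mathbb S}c_i\Gamma_i(\xi^r)+C\|z(r-1)\|+C\sum_{j\text{ settled}}\ \sum_{l=0}^LY_j(r+l).$$
The last two terms sum over $r$ to at most $CY(0)$. By (15), the first term is nonpositive, and it is at most $-\omega(\eta_h^r)$ when $L_r=L$. Letting $T\to\infty$ gives
$$\sum_{r\ge1}\omega(\eta_h^r)\le CY(0). \tag{18}$$

*Step 3: Agent $h$ is settled.* For $t>L$ and $0\le k<L$, we have $e_h^a(k|t)=\eta_h^{t+k-L}(L-k)$. The entries with $k\ge L$ are controlled by (13), and the times $t\le L$ by Lemma 1.

If $\mathbb S$ is cyclic, (18) thus shows directly that $h$ is settled. If $\mathbb S=\{h\}$, it shows that the right side of (14) for $i=h$ sums to at most $CY(0)$, so $h$ is again settled. This contradicts the choice of $\mathbb S$.

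*Step 4: Rate.* Let $V(t)=\sum_{t'\ge t}Y(t')$. All followers are settled and tails of runs are runs, so $Y(t)\le V(t)\le CY(t)$ for some $C>1$. Hence $V(t+1)=V(t)-Y(t)\le(1-1/C)V(t)$, which gives (7). ∎

*Proposition 1:* Under Assumption 2, each of the following implies Condition W at every horizon:

(a) condition (1) holds for all $i$;

(b) every cyclic set $\mathbb S$ contains an agent $h$ with $F_h>|\mathbb N_h\cap\mathbb S|^2G_h$.

*Proof:* (a) Fix a cyclic set $\mathbb S$. By (1) and the Cauchy–Schwarz inequality, $\|x\|_{F_j}\ge\sum_{i\in\mathbb O_j}\|x\|_{G_i}$. In particular, $F_j>0$ for $j\in\mathbb S$. For $y,y'$ vanishing outside $\mathbb S$, put
$$M(y,y')=\sum_{i\in\mathbb S}\Big(\|y_i'-y_i\|_{F_i}+\sum_{j\in\mathbb I_i}\|y_i'-y_j\|_{G_i}\Big).$$
As in [1], the triangle inequality gives $M(y,y')\ge M(y',y')$. By Assumption 2, $M(y,y')=0$ forces $y=y'=0$. Moreover,
$$-\sum_{i\in\mathbb S}\Gamma_i(\xi)=M(\xi(L-1),\xi(L))+\sum_{l=1}^{L-1}\big[M(\xi(l-1),\xi(l))-M(\xi(l),\xi(l))\big].$$
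Every term on the right is nonnegative. If all vanish, then $\xi(L)=\xi(L-1)=0$, and backward induction gives $\xi=0$. By continuity and homogeneity, the right side is at least a positive multiple of the norm of $\xi$. Thus (10) holds with equal, sufficiently large $c_i$.

(b) In $\Gamma_h$, each $j\in\mathbb I_h\setminus\mathbb S$ contributes $-\|\xi_h(L)\|_{G_h}\le0$. Each $j\in\mathbb N_h\cap\mathbb S$ contributes at most $\sum_l\|\xi_h(l)-\xi_h(l-1)\|_{G_h}$. Hence $\Gamma_h\le-\epsilon\sum_l\|\xi_h(l)-\xi_h(l-1)\|$ for some $\epsilon>0$. By (8), we may take $c_h=L/\epsilon$ and all other $c_i=0$. ∎

*Remark 2:* By (a), Theorem 1 contains [1, Theorem 3], including the case of equality in (1). By (b), the inclusion is strict. The proofs in [1]–[5] make one total cost decrease at every step. Here, savings are added over all revisions of one instant, and agents are settled one at a time. Inequality (16) uses $U_i$ as a storage function in the sense of [9], and Step 4 is the classical argument of Datko [10].

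### C. Exact weight region analysis

Two classical facts are needed.

*Lemma 2 (cut decomposition, see [11]):* For $G>0$, there is a measure $\mu$ on a family of maps $\chi:\mathbb R^n\to\{0,1\}$ with $\chi(0)=0$, such that $\|x-y\|_G=\int|\chi(x)-\chi(y)|\,d\mu$.

*Proof:* Let $\chi(x)=1$ exactly when $w^TG^{1/2}x>r$. Give $w$ the standard Gaussian measure and $r>0$ the Lebesgue measure. Integrating in $r$ and pairing $w$ with $-w$ yields half the mean of $|w^TG^{1/2}(x-y)|$, which is $\|x-y\|_G/\sqrt{2\pi}$. Rescale the measure. ∎

*Lemma 3 (theorem of the alternative [12]):* For a real matrix $H$, exactly one of the following holds, with inequalities read entrywise: $c^TH\le0$ for some nonzero $c\ge0$, or $Hx>0$ for some $x\ge0$.

Apply Lemma 3 to the matrix $[\beta_i(s)]$, approximate $x$ by a rational vector, and clear denominators. It follows that $f\notin\mathbb W$ if and only if there are a nonempty $\mathbb S$ and binary paths $s^1,\dots,s^P$ supported on $\mathbb S$, with repetitions allowed, such that
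$$\sum_{p=1}^P\beta_i(s^p)>0\qquad\text{for all }i\in\mathbb S. \tag{19}$$

*Theorem 2:* Fix a topology satisfying Assumption 2, a horizon $N_p\ge2$, a ratio vector $f$, and numbers $g_i>0$. Let the weights have the form (11).

(a) Suppose that some $\underline f\in\mathbb W$ has $\underline f_i<f_i$ for every follower $i$ on a directed cycle. Then exponential consensus holds for $z(0)\in\mathbb E$, for all plants and gains satisfying Assumptions 1 and 3, and for all $G$, $R_i$, and $\mathbb U_i$.

(b) Suppose that $f\notin\mathbb W$. Then there are a controllable plant with $\rho(A)=1$, which admits a gain satisfying Assumption 3, and a matrix $G>0$ with the following property. With $R_i=g_i^2I$, for any such gain and any boxes $\mathbb U_i$, there are runs with $z(0)=0$ and arbitrarily small $Y(0)$ in which all minimizers are unique and $e(t)$ is periodic and never zero.

Consequently, $\mathbb W$ is the closure of the set of ratio vectors that guarantee consensus, whether asymptotic or exponential, for all plants and all remaining data.

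*Proof of (a):* Let $\mathbb S$ be cyclic. Let $\underline\beta_i$ and $c_i$ be the savings and multipliers in (12) for $\underline f$. Applying $\chi$ to each entry of a path supported on $\mathbb S$ gives a binary path supported on $\mathbb S$. By Lemma 2,
$$\sum_{i\in\mathbb S}\frac{c_i}{g_i}\Gamma_i(\xi)=\int\sum_{i\in\mathbb S}c_i\underline\beta_i(\chi\circ\xi)\,d\mu-\sum_{i\in\mathbb S}c_i(f_i-\underline f_i)\sum_{l=1}^L\|\xi_i(l)-\xi_i(l-1)\|_G .$$
The integral is nonpositive. Choose $h$ with $c_h>0$, use (8), and rescale the multipliers to obtain (10). Theorem 1 now applies.

*Proof of (b):* Dividing (2) by $g_i$, we may assume $g_i=1$. Take $\mathbb S$ and $s^p$ as in (19), and read $p$ modulo $P$. We construct a plant whose optimal revisions imitate these paths forever.

*Step 1: Perturbing the paths.* For $0<\epsilon<1/(2L)$, define scalar paths by
$$y_i^p(l)=l\epsilon+(1-2l\epsilon)s_i^p(l)\quad(i\in\mathbb S),\qquad y_i^p\equiv0\quad(i\notin\mathbb S).$$
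Fix $\epsilon$ so small that (19) also holds for the $y^p$.

Consider the interval $[(l-1)\epsilon,\,1-(l-1)\epsilon]$, where $1\le l\le L$. No $y_j^p(l-1)$ lies in its interior. For $i\in\mathbb S$, the point $y_i^p(l-1)$ is an endpoint and $y_i^p(l)$ is interior. Put $\Delta_i^p(l)=y_i^p(l)-y_i^p(l-1)$. There is therefore $\zeta>0$ such that all the functions
$$\theta\mapsto f_i|\theta\Delta_i^p(l)|+\sum_{j\in\mathbb I_i}\big|y_i^p(l-1)+\theta\Delta_i^p(l)-y_j^p(l-1)\big| \tag{20}$$
are affine on $[0,1+\zeta]$. Comparing $\theta=0$ with $\theta=1$ shows that the slope is minus the saving of agent $i$ in step $l$ of $y^p$.

*Step 2: The plant.* Let $m=P|\mathbb S|$, and label the standard basis of $\mathbb R^m$ as $b_{i,p}$, with $i\in\mathbb S$ and $p$ modulo $P$. Let $\Pi b_{i,p}=b_{i,p+1}$. The state consists of $L$ blocks in $\mathbb R^m$, and $E_k$ denotes insertion into block $k$. The dynamics are
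$$x^{[1]}(t+1)=\Pi x^{[1]}(t)+D^{-1}u(t),\qquad x^{[k+1]}(t+1)=x^{[k]}(t)\quad(1\le k<L),$$
where the positive diagonal matrix $D$ is chosen in Step 4.

This plant is controllable and has $\rho(A)=1$. For the gain $Kx=D\Pi x^{[1]}$, the nonzero eigenvalues of $\bar A$ are those of $\mathcal D_{\mathcal B}^{-1}\mathcal A\otimes\Pi$. Assumption 2 implies $\rho(\mathcal D_{\mathcal B}^{-1}\mathcal A)<1$ [3, Lemma 4], so this gain satisfies Assumption 3.

Put the leader at zero, and ignore the input bounds for now. We claim that the following assumed trajectories reproduce themselves:
$$x_i^a(k|t)=\sum_{r=k+1}^LE_rb_{i,t+k-r}\quad(i\in\mathbb S),\qquad x_i^a(k|t)=0\quad(i\notin\mathbb S). \tag{21}$$
For $i\in\mathbb S$, they are generated by the input $-Db_{i,t}$ followed by zeros. All terminal states vanish, so $v\equiv0$ for any $K$.

The terminal constraint forces the first block of $x_i^p(k|t)$ to vanish for $2\le k\le L+1$. The only free variable is therefore the first block $\lambda$ of $x_i^p(1|t)$, and
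$$x_i^p(k|t)=x_i^a(k|t)+E_k\lambda,\qquad1\le k\le L.$$
For $i\in\mathbb S$, the cost (2) equals, up to a constant,
$$\begin{aligned}J(\lambda)&=\|D(\lambda-b_{i,t})\|+\|D\Pi\lambda\|+\psi_{i,t}(\lambda),\\ \psi_{i,t}(\lambda)&=\sum_{k=1}^L\Big(f_i\|E_k\lambda\|_G+\sum_{j\in\mathbb I_i}\|x_i^a(k|t)+E_k\lambda-x_j^a(k|t)\|_G\Big).\end{aligned} \tag{22}$$
For $i\notin\mathbb S$, replace $b_{i,t}$ by $0$. The functions $\psi_{i,t}$ are convex, Lipschitz, $P$-periodic in $t$, and independent of $D$. By (5), the claim follows if the unique minimizer is $b_{i,t}$ for $i\in\mathbb S$ and $0$ otherwise.

*Step 3: Choice of $G$.* Define a linear functional $\ell$ on the state space by
$$\ell(E_kb_{i,t})=\Delta_i^{t+k}(L-k+1).$$
Telescoping in (21) gives $\ell(x_j^a(k|t))=y_j^{t+k}(L-k)$ for all $j$ and $1\le k\le L$. Set $\|x\|_G^2=\ell(x)^2+\sigma^2\|x\|^2$.

Let $i\in\mathbb S$. When $\sigma=0$, the function $\psi_{i,t}(\theta b_{i,t})$ is the sum over $k$ of (20), with $p=t+k$ and $l=L-k+1$. Hence
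$$\sum_{t=1}^P\big[\psi_{i,t}((1+\zeta)b_{i,t})-\psi_{i,t}(b_{i,t})\big]=-\zeta\sum_{p=1}^P\beta_i(y^p)<0.$$
Fix $\sigma>0$ so small that the left side stays negative for all $i\in\mathbb S$. Then $G>0$. Choose subgradients $w_{i,t}$ of $\psi_{i,t}$ at $b_{i,t}$, periodically in $t$. The subgradient inequality gives
$$\alpha_i:=-\frac1P\sum_{t=1}^Pw_{i,t}^Tb_{i,t}>0.$$

*Step 4: Choice of $D$.* The numbers $-\alpha_i-w_{i,t}^Tb_{i,t}$ sum to zero over a period. So there are $P$-periodic numbers $q_{i,t}$ with
$$q_{i,t+1}-q_{i,t}=-\alpha_i-w_{i,t}^Tb_{i,t}.$$
Set $Db_{i,t}=(\Lambda+q_{i,t})b_{i,t}$, where $\Lambda>0$ is large enough that all diagonal entries are at least $\Lambda/2$.

Fix $i\in\mathbb S$ and $t$. Abbreviate $b=b_{i,t}$, $w=w_{i,t}$, and $a=\Lambda+q_{i,t}$. Write $\lambda=(1+\theta)b+d$ with $d\perp b$, and put $Q=(a^2\theta^2+\Lambda^2\|d\|^2/4)^{1/2}$. The three terms of $J(\lambda)$ in (22) are bounded below, respectively, by
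$$Q,\qquad(\Lambda+q_{i,t+1})(1+\theta),\qquad\psi_{i,t}(b)+\theta w^Tb-\|w\|\|d\|.$$
All three bounds are equalities at $\lambda=b$. By the Cauchy–Schwarz inequality,
$$J(\lambda)-J(b)\ge Q+(a-\alpha_i)\theta-\|w\|\|d\|\ge Q\left(1-\sqrt{\Big(1-\frac{\alpha_i}a\Big)^2+\frac{4\|w\|^2}{\Lambda^2}}\right).$$
The radicand is $1-2\alpha_i/\Lambda+O(\Lambda^{-2})$. So $b$ is the unique minimizer for large $\Lambda$.

For $i\notin\mathbb S$, we have $J(\lambda)-J(0)\ge(\Lambda-C)\|\lambda\|$, where $C$ is a Lipschitz constant of $\psi_{i,t}$. There are only finitely many pairs $(i,t\bmod P)$, so one $\Lambda$ serves all of them. This proves the claim.

*Step 5: Input bounds.* Without input bounds, the problems are positively homogeneous. Scale (21) by any sufficiently small positive factor. The assumed and optimal inputs then lie in the boxes, so the optimal ones remain the unique minimizers. For $i\in\mathbb S$, the error $e_i(t)$ is periodic and never zero.

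Finally, (b) places every ratio vector that always gives consensus in the closed set $\mathbb W$. By (a), $f+\epsilon\mathbf 1$ is such a vector whenever $f\in\mathbb W$ and $\epsilon>0$. This proves the last assertion. ∎

*Remark 3:* In the run (21), each agent of $\mathbb S$ always plans a correction for the next step and always applies zero. Idle behavior under norm costs is known for a single controller [13]. Here it is caused by the network, since Theorem 1 excludes it on acyclic graphs.

*Remark 4:* Like (1), Theorem 2 concerns guarantees that do not depend on the plant. The plant in (b) has several inputs, and a particular plant may converge outside $\mathbb W$. Boundary points of $\mathbb W$ are decided only when Condition W holds there.

### D. Threshold and complexity analysis

For a common ratio $f=\varphi\mathbf 1$, let $\kappa=\min\{\varphi\ge0:\varphi\mathbf 1\in\mathbb W\}$. By Theorem 2, every $\varphi>\kappa$ works for all plants, and every $\varphi<\kappa$ fails for some plant. Define the degeneracy of $\mathcal G$ and a horizon factor by
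$$d^*=\max_{\mathbb S\ne\emptyset}\ \min_{i\in\mathbb S}|\mathbb N_i\cap\mathbb S|,\qquad\tau=\frac{N_p-3}{N_p-2}.$$

*Theorem 3:* Let Assumption 2 hold and let $N_p\ge3$.

(a) Always $\kappa\le d^*$. If $\mathcal G$ is undirected, then $\mathrm{diag}(f)+\mathcal A\ge0$ implies $f\in\mathbb W$, and so $\kappa\le-\lambda_{\min}(\mathcal A)$.

(b) If $\mathcal G$ has a directed cycle, then $\kappa\ge\tau$. If $\mathcal G$ is bipartite, then $\kappa\ge\tau d^*$.

(c) If $\mathcal G$ is complete, $N\ge2$, and all followers are pinned, then $\kappa=\tau$.

*Proof:* (a) Each nonempty $\mathbb S$ has a member $h$ with at most $d^*$ in-neighbors in $\mathbb S$. For $\varphi=d^*$, the estimate in Proposition 1(b) gives $\beta_h\le0$, so we take $c_h=1$.

Now let $\mathcal G$ be undirected. For a binary path, put $\delta_l=s(l)-s(l-1)$. Absolute differences of binary numbers equal their squares. Expanding these squares and telescoping gives
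$$-\sum_{i\in\mathbb F}\beta_i(s)=s(L)^T\mathcal L_{\mathcal B}s(L)+\sum_{l=1}^L\delta_l^T\big(\mathrm{diag}(f)+\mathcal A\big)\delta_l. \tag{23}$$
Here $\mathcal L_{\mathcal B}\ge0$, and $\beta_i=0$ outside the support of $s$. So equal multipliers satisfy (12).

(b) Let $\mathbb S_p$, with $p$ modulo $P\ge2$, be disjoint nonempty sets without internal edges. Suppose that each member of $\mathbb S_p$ hears at least $d$ members of $\mathbb S_{p-1}$. Let $s^p(l)$ be the indicator of $\mathbb S_{p+l}$ for $1\le l<L$, and let $s^p(L)=0$.

Over these $P$ paths, each agent of $\bigcup_p\mathbb S_p$ switches on once for each $1\le l<L$, and switches off in the next step. Switching on saves $-|\mathbb I_i|-\varphi$ if $l=1$, and at least $2d-|\mathbb I_i|-\varphi$ otherwise. Switching off saves $|\mathbb I_i|-\varphi$. The total is at least $2(L-2)d-2(L-1)\varphi$, so (19) holds for $\varphi<\tau d$.

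For the first claim, use the single vertices of a cycle. For the second, when $d^*\ge1$, use the two sides of a set attaining $d^*$.

(c) Let $k_l=\mathbf 1^Ts(l)$ and $\bar k=\max_lk_l$. For $\varphi=\tau$, the right side of (23) is
$$k_L(N-k_L)+\Big[k_L+\sum_{l=1}^L(k_l-k_{l-1})^2\Big]-\frac1{L-1}\sum_{l=1}^L\|\delta_l\|^2.$$
The bracket is at least $2\bar k$, because the $k_l$ are integers and $k_0=0$.

From $\|\delta_l\|^2\le k_{l-1}+k_l$ we get $\sum_{l<L}\|\delta_l\|^2\le(2L-3)\bar k$. Also $\|\delta_L\|^2\le\bar k+k_L(N-k_L)$. This follows from the same estimate if $k_L<N$, and from $\bar k=N$ otherwise. So the displayed expression is nonnegative, and $\kappa\le\tau$. Part (b) gives equality. ∎

*Remark 5:* Identity (23) parallels the energy identity for synchronous threshold networks [14], and least-eigenvalue criteria are known for iterated neural networks [15]. Theorem 2 is what carries this reasoning over to constrained DMPC.

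*Theorem 4:* Given a topology satisfying Assumption 2 and a rational $f$, deciding whether $f\in\mathbb W$ is coNP-hard, already for $N_p=3$.

*Proof:* Let $X$ be the support of $s(1)$. Depending on $s_i(2)$, the saving $\beta_i(s)$ equals

- $0$ or $2|\mathbb N_i\cap X|-|\mathbb I_i|-f_i$, if $i\notin X$;
- $-|\mathbb I_i|-f_i$ or $-2f_i-2|\mathbb N_i\cap X|$, if $i\in X$.

It is NP-complete to decide whether a graph on a set $V$ of $\nu$ vertices has an independent set of size $k$ [16]. By adding isolated vertices and increasing $k$ accordingly, we may assume $2k\ge\nu+2$. Let $r=\lceil\log_2(3\nu^4)\rceil$. The followers are $V$, a chain $h_0,\dots,h_r$, and a set $Z$ of size $\nu+1$:

- Each member of $V$ hears its graph neighbors, all of $Z$, and the leader. Its ratio is $0$.
- Agent $h_0$ hears $V$. Its ratio is $2k-1-\nu\ge1$.
- Each later chain agent hears its predecessor, and each member of $Z$ hears $h_r$. Their ratios are $1/2$.

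Suppose that $I$ is an independent set of size $k$. Use the paths with $X=I,\{h_0\},\dots,\{h_r\},Z$, giving each agent the larger of its two savings. In the first path nobody loses, and $h_0$ gains. In each later path only the members of $X$ lose, and the next group gains, with $V$ following $Z$. Sufficiently fast decreasing positive multiplicities give (19) with $\mathbb S=\mathbb F$.

Suppose instead that no such set exists, but that (19) holds. Then every follower has nonnegative total saving. Let $M$ count the paths with $|X\cap V|\ge k$. Agent $h_0$ gains only in these paths, at most $\nu$ each time. Every other agent outside $V$ gains only when the agent it hears is in $X$, at most $1/2$ each time. Every agent outside $V$ loses at least $1$ whenever it is in $X$. Thus each member of $Z$ is in $X$ at most $2^{-r-1}\nu M$ times, and $X$ meets $Z$ in at most $2^{-r}\nu^2M$ paths.

Members of $V$ gain only when $X$ meets $Z$, and then at most $3\nu^2$ together. In each of the $M$ paths, $X\cap V$ contains an edge, so some member of $V$ loses at least $2$. The total saving of $V$ is therefore at most $(3\nu^42^{-r}-2)M\le-M$. Hence $M=0$. But then nobody ever gains, contrary to (19). ∎

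## V. Applications to Multi-vehicle Cooperation

The following comparisons are analytical, and assume an unforced leader, Assumptions 1–3, and $z(0)\in\mathbb E$. For identical weights $G_i=G$ and $F_i=\varphi^2G$, condition (1) reads $\varphi\ge\max_i|\mathbb O_i|$. Table I compares this with Theorem 3.

TABLE I: COMMON WEIGHT RATIOS ($N\ge2$, $N_p\ge3$)

| Follower graph | Required by (1) | Critical ratio $\kappa$ |
|---|---|---|
| Acyclic | largest out-degree | $0$ |
| Complete, all pinned | $N-1$ | $\tau$ |
| Undirected tree | largest degree | in $[\tau,1]$ |
| Rectangular grid, at least $3\times3$ | $4$ | in $[2\tau,2]$ |
| Undirected $d$-regular bipartite | $d$ | in $[\tau d,d]$ |

### A. Application 1: underwater vehicles on a shared channel

Consider the cooperative diving problem of [1], with $N_p=20$ and ten followers that hear each other and the leader. Condition (1) requires $F_i\ge81G$. Since $(17/18)^2<0.9$, Theorems 2 and 3 give exponential consensus with $F_i=0.9G$, and this choice works for any number of followers.

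Among all topologies with a cycle, the fully pinned complete graph thus has the smallest critical ratio, although (1) assigns it the largest requirement.

### B. Application 2: vehicle platoons

After the desired spacings are subtracted, the homogeneous platoon model of [1] fits Section II. If vehicles hear only vehicles ahead of them, there are no cyclic sets, and Theorem 1 allows $F_i=0$.

Now let each vehicle hear the $r$ nearest followers on either side. The rearmost member of any set hears at most $r$ other members. By Proposition 1(b), $F_i>r^2G_i$ suffices, even for nonproportional weights. With identical weights and $N>2r$, condition (1) requires $F_i\ge4r^2G$.

## VI. Conclusion

Under the standing hypotheses of [1], its DMPC algorithm reaches consensus exponentially under a strictly weaker weight condition. For proportional weights, the plant-independent consensus region has been determined up to its boundary, for every leader-rooted topology and every horizon $N_p\ge2$.

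The remaining boundary points, a converse for nonproportional weights, and exact thresholds for individual plants are left open. The restriction $z(0)\in\mathbb E$ comes from the linear terminal law and has not been removed.
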